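\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bg}{\mathrm{bg}}
\newcommand{\pk}{\mathrm{peak}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Age-of-Information Violation Probabilities Are Convex in the Update Rate in FCFS Queues with Poisson Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applications that act on remote status information often depend on the whole distribution of the Age of Information (AoI), through deadlines or nonlinear costs. Inoue, Mandjes, and Ravner recently proved that the mean AoI of a Poisson stream in a first-come first-served (FCFS) queue is convex in the generation rate. We ask whether this convexity belongs to the mean or to the distribution. We consider a single-server FCFS queue shared by a tagged and a background Poisson stream, each with its own general service-time distribution of finite mean. For every threshold, we prove that the probabilities that the stationary AoI and peak AoI exceed it are convex in the tagged rate on the entire stability interval. Hence every non-decreasing age penalty has a convex expectation. The proof reduces the problem to a preemptive last-come first-served M/GI/1 queue, whose AoI tail we show to be non-increasing and convex in the rate up to load one. As an application, we obtain almost surely convergent online minimization of violation probabilities in the two FCFS learning settings of the above authors, for service times of finite variance. The Poisson assumption on the background cannot simply be dropped: under periodic background traffic, a violation probability can rise and fall any prescribed number of times.
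\end{abstract}

\section{Introduction}

A remote controller can only be as current as the last status packet it has received. The \emph{Age of Information} (AoI) measures this lag \cite{Kaul2012,Survey}. When packets cross a first-come first-served (FCFS) link, the sender influences the AoI through its generation rate. A higher rate shortens the gaps between packets but lengthens the queue in front of them.

Whether a good rate can be found by local adjustments depends on the shape of the objective. Inoue, Mandjes, and Ravner \cite[Theorems~2 and~6]{IMR} showed that the mean AoI is strictly convex in the rate for the FCFS M/GI/1 queue, and that it remains so when a Poisson background stream with the same service-time distribution is added. On this basis they proved convergence of an online gradient algorithm. Their convexity proofs differentiate closed-form expressions for the mean.

In many systems the mean is not the relevant objective. A safety specification limits the fraction of time that the AoI exceeds a deadline, known as the \emph{violation probability}, and an estimation error is typically a nonlinear function of the AoI. Such objectives have been studied model by model. Kosta et al.~\cite{Kosta} evaluate particular nonlinear penalties in the M/M/1 queue. Hu et al.~\cite{Hu} optimize violation probabilities for exponential and deterministic service, and Zhang et al.~\cite{Zhang} do so for a bufferless multi-source system. For periodic generation, Champati et al.~\cite{Champati} minimize upper bounds on the violation probability and prove that their Chernoff bound is convex in the period. For general service times, the AoI distribution is known through its transform \cite{Inoue2019,InoueTakine,InoueMandjes}, but we know of no result on the convexity of the exact violation probability at that level of generality.

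This leads to our question: \emph{is the convexity found in \cite{IMR} produced by averaging over thresholds, or does it hold at each threshold separately?} Convexity of the survival function in a parameter is a strong form of stochastic convexity \cite{SS1990}, since it passes to all non-decreasing penalties, including concave and discontinuous ones. We show that it holds for Poisson input, with no condition on the service times beyond stability.

The difficulty lies in the background traffic. With background traffic, the transform of the AoI contains the rate inside an implicitly defined busy-period transform, and its terms have opposite signs. We rearrange it into two non-negative parts. The first is a power series in the rate with non-negative coefficients. The second is governed by a \emph{preemptive last-come first-served} (LCFS) queue whose service times are busy periods started by a tagged packet. This auxiliary queue has load below one exactly when the original queue is stable.

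Our contributions are the following.
\begin{itemize}
\item For the FCFS queue with Poisson tagged and background streams, we prove that all violation probabilities of the AoI and the peak AoI are convex in the tagged rate on the stability interval. The two streams may have different service-time distributions, and infinite variances are allowed. Both convexity theorems of \cite{IMR} follow by integration.
\item For the preemptive LCFS M/GI/1 queue, we prove that all AoI violation probabilities are non-increasing and convex in the rate as long as the load is at most one.
\item We extend the online algorithm of \cite{IMR}, in its two FCFS settings and for service times of finite variance, to violation probabilities and to their mixtures over a bounded range of deadlines.
\item We show by examples that even unimodality can fail, for the FCFS queue under periodic background traffic and for the LCFS queue at unrestricted load.
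\end{itemize}

Section~\ref{sec:model} describes the model and the question. Section~\ref{sec:main} contains the main theorem and its proof, and Section~\ref{sec:online} applies it to online optimization. Section~\ref{sec:limits} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The longer supporting proofs are in the appendices.

\section{Model, problem statement, leading examples}\label{sec:model}

We first describe the queue and collect the known formulas that we need. We then state the question and discuss three examples. For a non-negative random variable $Y$, we write $F_Y$ for its distribution function, $\bar F_Y:=1-F_Y$, and $f_Y^*(s):=\E[e^{-sY}]$ for its Laplace--Stieltjes transform (LST). Convolution of functions or measures on $[0,\infty)$ is denoted by $*$.

\subsection{Information Update System}

A single FCFS server with an infinite buffer is fed by two independent Poisson streams. The tagged stream has rate $\lambda$ and i.i.d.\ service times distributed as $H$, where $0<\E[H]<\infty$. The background stream has rate $\lambda_{\bg}\ge0$ and i.i.d.\ service times distributed as $H_{\bg}$, of finite mean. Any finite number of Poisson background streams can be merged into one. We put
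\[
\rho_{\bg}:=\lambda_{\bg}\E[H_{\bg}],\qquad
\rho:=\lambda\E[H]+\rho_{\bg},\qquad
\bar\lambda:=\frac{1-\rho_{\bg}}{\E[H]},
\]
and assume $\rho_{\bg}<1$. The queue is stable for $\lambda\in(0,\bar\lambda)$, and we consider it in stationarity.

The AoI $A_t$ is $t$ minus the generation time of the newest tagged packet that has completed service by time $t$. We write $A$ for the stationary AoI, $A_{\pk}$ for the stationary peak AoI (the value just before a tagged departure), and $D$ for the stationary delay of a tagged packet. Because packets leave in order of arrival (cf.\ \cite[Lemma~2]{Champati}),
\begin{equation}\label{eq:first}
\Prob_\lambda(A\le x)=\Prob_\lambda(\text{the first tagged packet generated after time $0$ departs by time $x$}).
\end{equation}

Let $\phi(s):=s-\lambda_{\bg}+\lambda_{\bg}f_{H_{\bg}}^*(s)$, and let $\psi$ be the inverse of $\phi$ on $(0,\infty)$. Inoue and Takine \cite[Eq.~(6), Lemmas~1 and~2]{InoueTakine} give, for $s>0$,
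\begin{align}
f_D^*(s)&=\frac{(1-\rho)\,s f_H^*(s)}{\phi(s)-\lambda+\lambda f_H^*(s)},\label{eq:D}\\
f_{A_{\pk}}^*(s)&=\frac{\lambda f_H^*(s)}{s+\lambda-\phi(s)}
\left\{f_D^*(s)-\frac{s f_D^*(\psi(s+\lambda))}{\psi(s+\lambda)}\right\},\label{eq:peak}\\
f_A^*(s)&=\frac{\lambda}{s}\left\{f_D^*(s)-f_{A_{\pk}}^*(s)\right\}.\label{eq:A}
\end{align}
By \eqref{eq:A}, $A$ has the density $\lambda(F_D-F_{A_{\pk}})$, which is at most $\lambda$.

Let $X(t)$ be the background work arriving in $(0,t]$, taken independent of $H$, and define
\[
H_\star:=\inf\{t\ge0:\ H+X(t)\le t\}.
\]
This is a busy period that is started by one tagged packet and continued by background packets only; it also appears in \cite[Lemma~5]{InoueMandjes}. It is classical \cite{Takagi} that
\begin{equation}\label{eq:Hstar}
H+X(H_\star)=H_\star,\qquad f_{H_\star}^*(s)=f_H^*(\psi(s)),\qquad \E[H_\star]=1/\bar\lambda.
\end{equation}

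\subsection{Problem Statement}

The background stream and both service-time distributions are fixed, and only $\lambda$ varies. We ask whether
\[
\lambda\longmapsto\Prob_\lambda(A>x),\qquad 0<\lambda<\bar\lambda,
\]
is convex for every $x\ge0$. The results of \cite{IMR} concern the integral of these functions over $x$.

\subsection{Examples}

The numbering below matches that of the corresponding models in \cite{IMR}. For a non-negative random variable $S$ we use the series
\begin{equation}\label{eq:W}
W_S(\lambda,y):=1+\sum_{n=1}^\infty\lambda^n\int_0^y\bar F_S^{*n}(v)\,\dd v,\qquad y\ge0.
\end{equation}
It converges for all complex $\lambda$, since $0\le\bar F_S^{*n}(v)\le v^{n-1}/(n-1)!$.

\begin{itemize}
\item \textit{Example 1: Dedicated FCFS channel.}\\
Let $\lambda_{\bg}=0$ and let $V$ be the workload at time $0$. If the next packet is generated at time $T$, its service starts at $\max\{V,T\}$. Hence \eqref{eq:first} gives
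\begin{equation}\label{eq:dedicated}
\Prob_\lambda(A\le x)=\int_{[0,x]}\Prob_\lambda(V\le x-h)\bigl(1-e^{-\lambda(x-h)}\bigr)\,\dd F_H(h).
\end{equation}
By the Pollaczek--Khinchine formula \cite{Asmussen}, $V$ is a geometric sum of residual service times and $\Prob_\lambda(V\le y)=(1-\rho)W_H(\lambda,y)$. Equivalently, $\Prob_\lambda(V>y)=\E[\rho^N]$, where $N$ is the number of residual service times needed to exceed $y$. The integrand in \eqref{eq:dedicated} is therefore a product of two non-negative concave functions of $\lambda$, one non-increasing and one non-decreasing. Such a product is concave, which answers the question in this case.
\hfill$\diamond$

\item \textit{Example 2: FCFS channel with background traffic.}\\
If $\lambda_{\bg}>0$, background work that arrives during $(0,T)$ is served ahead of the tagged packet, and the product form is lost. The argument of Example~1 cannot be repaired by conditioning on an arbitrary background path, as Section~\ref{sec:limits} shows. This is the case that requires work.
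\hfill$\diamond$

\item \textit{Example 3: Preemptive LCFS channel.}\\
Consider a single Poisson stream of rate $\lambda$ with i.i.d.\ service times distributed as $S$, in which each new packet replaces the one in service. We denote by $w_S(\lambda,x)$ the probability that the stationary AoI of this queue exceeds $x$. The AoI has LST $\lambda f_S^*(s+\lambda)/\{s+\lambda f_S^*(s+\lambda)\}$ and mean $1/\{\lambda f_S^*(\lambda)\}$ \cite{Inoue2019}. Thus
\begin{equation}\label{eq:w}
\int_0^\infty e^{-sx}w_S(\lambda,x)\,\dd x=\frac{1}{s+\lambda f_S^*(s+\lambda)},
\qquad
w_S(\lambda,x)=e^{-\lambda x}W_S(\lambda,x),
\end{equation}
where the second identity follows by transforming \eqref{eq:W} term by term. With $S=H_\star$, this queue will be our tool for Example~2.
\hfill$\diamond$
\end{itemize}

\section{Convexity of the AoI Distribution}\label{sec:main}

In this section we answer the question. We first present the ingredients, beginning with a result on Example~3. Its proof is given in Appendix~\ref{app:lcfs}.

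\begin{theorem}\label{thm:lcfs}
Let $S\ge0$ with $0<\E[S]<\infty$. For every $x\ge0$, the violation probability $w_S(\lambda,x)$ of the preemptive LCFS M/GI/1 queue is non-increasing and convex in $\lambda\in(0,1/\E[S]]$.
\end{theorem}

\begin{remark}
The distribution in \eqref{eq:w} is also that of the completion time of a task that is restarted at Poisson epochs. Vidmar \cite{Vidmar} studies the task-length distributions for which restarting always helps or always hurts. Theorem~\ref{thm:lcfs} instead restricts the rate and leaves the distribution free.
\end{remark}

The next lemma supplies the smoothness needed for strict convexity and for Section~\ref{sec:online}. It is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:entire}
Fix the distributions of $H$ and $H_{\bg}$. For each $x\ge0$ there is an entire function $\Gamma_x$ on $\mathbb C^2$ such that $|\Gamma_x(\lambda,\lambda_{\bg})|\le e^{3(|\lambda|+|\lambda_{\bg}|)x}$ and, whenever $\lambda>0$, $\lambda_{\bg}\ge0$ and $\rho<1$,
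\[
\Prob_\lambda(A\le x)=(1-\rho)\,\Gamma_x(\lambda,\lambda_{\bg}).
\]
\end{lemma}

The third ingredient links the FCFS and LCFS queues. Write $A^{(0)}:=A$ and $A^{(1)}:=A_{\pk}$.

\begin{proposition}\label{prop:decomp}
Fix $j\in\{0,1\}$. There are random variables $N_x$ with values in $\{0,1,\ldots\}$ and finite non-negative measures $\mu_1,\mu_2$ on $[0,\infty)^2$, none of which depends on $\lambda$, such that for all $x\ge0$ and $\lambda\in(0,\bar\lambda)$,
\begin{align}
\Prob_\lambda(A^{(j)}>x)
={}&\E\bigl[(\lambda/\bar\lambda)^{N_x}\bigr]
+(1-\rho)\int_{y\le x}e^{-\lambda t}\,w_{H_\star}(\lambda,x-y)\,\mu_1(\dd t,\dd y)\notag\\
&+(1-\rho)\int_{y\le x}e^{-\lambda t}\,\lambda_{\bg}\bar F_{H_{\bg}}(x-y)\,\mu_2(\dd t,\dd y).\label{eq:decomp}
\end{align}
\end{proposition}

\begin{proof}
For $s>0$ we abbreviate
\[
f:=f_H^*(s),\quad z:=f_{H_\star}^*(s+\lambda),\quad K:=s-\phi(s),\quad q:=K/s,\quad \Phi:=s-K-\lambda(1-f).
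\]
Here $q$ is the Laplace transform of the function $\lambda_{\bg}\bar F_{H_{\bg}}$, whose integral is $\rho_{\bg}<1$.

\emph{Step 1: rearranging the transform.}
By \eqref{eq:D} and \eqref{eq:Hstar},
\[
\frac{f_D^*(s)}{s}=\frac{(1-\rho)f}{\Phi},\qquad
\frac{f_D^*(\psi(s+\lambda))}{\psi(s+\lambda)}=\frac{(1-\rho)z}{s+\lambda z}.
\]
Inserting these in \eqref{eq:peak} gives the case $j=1$ of
\begin{equation}\label{eq:both}
\frac{f_{A^{(j)}}^*(s)}{s}=\frac{(1-\rho)\lambda f}{\lambda+K}\left(\frac{f^j}{\Phi}-\frac{z^j}{s+\lambda z}\right).
\end{equation}
The case $j=0$ then follows from \eqref{eq:A} and $\lambda+K-\lambda f=s-\Phi$. Clearing denominators and using $K=qs$, one checks the three identities
\begin{align*}
\frac{\lambda}{(\lambda+K)\Phi}&=\frac{1}{1-qf}\left(\frac{1-q}{\Phi}-\frac{q}{\lambda+K}\right),\\
\frac{\lambda}{(\lambda+K)(s+\lambda z)}&=\frac{1}{1-qz}\left(\frac{1}{s+\lambda z}-\frac{q}{\lambda+K}\right),\\
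\frac{f^j}{1-qf}-\frac{z^j}{1-qz}&=\frac{q^{1-j}(f-z)}{(1-qf)(1-qz)},
\end{align*}
where $q^0:=1$. Substituting them in \eqref{eq:both}, we find that the Laplace transform of $x\mapsto\Prob_\lambda(A^{(j)}>x)$ equals
\begin{equation}\label{eq:tail}
\frac{1-f_{A^{(j)}}^*(s)}{s}=\frac{1-m_0}{s}+(1-\rho)\,\frac{m_1}{s+\lambda z}+(1-\rho)\,m_2\,q,
\end{equation}
with
\[
m_0:=\frac{(1-\rho)f^{j+1}s(1-q)}{(1-qf)\Phi},\qquad
m_1:=\frac{fz^j}{1-qz},\qquad
m_2:=\frac{fq^{1-j}}{(1-qf)(1-qz)}\cdot\frac{f-z}{\lambda+K}.
\]

\emph{Step 2: the first term.}
Let $C_0,C_1,\ldots$ be independent, with LSTs
\[
f_{C_0}^*(s)=f^{j+1}\,\frac{1-\rho_{\bg}}{1-qf},\qquad
f_{C_i}^*(s)=\frac{1-f}{s\E[H]}\cdot\frac{1-\rho_{\bg}}{1-q},\quad i\ge1.
\]
These are LSTs of probability distributions, because each factor is the LST of a service time, a residual service time, or a geometric sum. They do not depend on $\lambda$. With $r:=\lambda/\bar\lambda$ we have $1-\rho=(1-\rho_{\bg})(1-r)$ and $\Phi=s(1-q)\{1-rf_{C_1}^*(s)\}$, so that
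\[
m_0=f_{C_0}^*(s)\,\frac{1-r}{1-rf_{C_1}^*(s)}.
\]
This is the LST of $C_0+\cdots+C_M$, where $M$ is independent of the $C_i$ and $\Prob(M\ge n)=r^n$. Define $N_x:=\min\{n\ge0:C_0+\cdots+C_n>x\}$, which is finite almost surely (a.s.) since $C_1>0$ a.s. Then $(1-m_0)/s$ is the Laplace transform of
\[
\Prob(C_0+\cdots+C_M>x)=\Prob(M\ge N_x)=\E[r^{N_x}].
\]

\emph{Step 3: the other two terms.}
Let $\mathcal M$ be the class of functions $(\lambda,s)\mapsto\int e^{-\lambda t-sy}\mu(\dd t,\dd y)$, where $\mu$ is a finite non-negative measure on $[0,\infty)^2$. This class is closed under products. If $m\in\mathcal M$ has total mass less than one, then $1/(1-m)=\sum_{n\ge0}m^n$ also lies in $\mathcal M$. The functions $f$, $z$ and $q$ lie in $\mathcal M$, with masses $1$, $1$ and $\rho_{\bg}$.

For the remaining factor, put $Y_t:=e^{-\lambda t-s(H+X(t))}$. The process $X$ has stationary independent increments and $\E[e^{-sX(t)}]=e^{-Kt}$. Hence $Y_t+(\lambda+K)\int_0^tY_v\,\dd v$ is a martingale, and it is bounded since $Y_t\le e^{-\lambda t}$. We have $\E[Y_0]=f$, and $\E[Y_{H_\star}]=z$ by \eqref{eq:Hstar}. Optional stopping at $H_\star$ yields
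\[
\frac{f-z}{\lambda+K}=\E\left[\int_0^{H_\star}e^{-\lambda t-s(H+X(t))}\,\dd t\right].
\]
This function lies in $\mathcal M$, with mass $\E[H_\star]<\infty$. Therefore $m_1,m_2\in\mathcal M$, and we let $\mu_1,\mu_2$ be their measures.

By \eqref{eq:w}, $1/(s+\lambda z)$ is the Laplace transform of $w_{H_\star}(\lambda,\cdot)$. Thus \eqref{eq:tail} states that the two sides of \eqref{eq:decomp} have the same Laplace transform in $x$. Both are bounded and right-continuous in $x$ (the integrals by dominated convergence), so they agree for every $x\ge0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the FCFS queue with independent Poisson tagged and background streams, where $0<\E[H]<\infty$ and $\rho_{\bg}<1$. Let $x\ge0$.
\begin{enumerate}
\item[(i)] Both $\Prob_\lambda(A>x)$ and $\Prob_\lambda(A_{\pk}>x)$ are convex functions of $\lambda\in(0,\bar\lambda)$.
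\item[(ii)] If $\Prob(H<x)>0$, then $\Prob_\lambda(A>x)$ is strictly convex, tends to one at both ends of $(0,\bar\lambda)$, and has a unique minimizer. Otherwise it is identically one.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first term in \eqref{eq:decomp} is a power series in $\lambda$ with non-negative coefficients, so it is convex. Since $\E[H_\star]=1/\bar\lambda$, Theorem~\ref{thm:lcfs} shows that $w_{H_\star}(\lambda,x-y)$ is non-negative, non-increasing and convex on all of $(0,\bar\lambda)$. The functions $1-\rho$ and $e^{-\lambda t}$ have the same three properties. Together, these properties are preserved by products and by integration against a non-negative measure. Hence the other two terms in \eqref{eq:decomp} are convex as well.

(ii) If $H\ge x$ a.s., then \eqref{eq:first} vanishes. Otherwise, choose $\delta>0$ with $\Prob(H\le x-\delta)>0$. With positive probability the queue is empty at time $0$, and the next arrival is a tagged packet that comes before time $\delta$ and needs service at most $x-\delta$. So $\Prob_\lambda(A>x)<1$ for all $\lambda\in(0,\bar\lambda)$.

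On the other hand, $\Prob_\lambda(A\le x)$ tends to zero as $\lambda\downarrow0$ because it is at most $\lambda x$, and as $\lambda\uparrow\bar\lambda$ by Lemma~\ref{lem:entire}. The violation probability is therefore not affine on $(0,\bar\lambda)$. Being analytic, it is not affine on any subinterval, and by (i) it is strictly convex. The boundary limits show that its minimum is attained.
\end{proof}

\begin{corollary}\label{cor:penalty}
Under the assumptions of Theorem~\ref{thm:main}, the following hold on $(0,\bar\lambda)$.
\begin{enumerate}
\item[(i)] For every non-decreasing $u:[0,\infty)\to[0,\infty)$, the function $\E_\lambda[u(A)]$, with values in $[0,\infty]$, is convex. If it is finite and not constant, it is strictly convex and has a unique minimizer.
\item[(ii)] The rates satisfying any collection of constraints $\Prob_\lambda(A>x_i)\le p_i$ form a (possibly empty) interval. In particular, every quantile of $A$ is quasi-convex in $\lambda$.
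\item[(iii)] Drawing the rate once from a distribution on $(0,\bar\lambda)$ gives a stochastically larger AoI than using the mean of that distribution.
\item[(iv)] For all $x\ge0$ simultaneously, $\Prob_{\bar\lambda/2}(A\le x)\ge\frac12\sup_\lambda\Prob_\lambda(A\le x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\E_\lambda[u(A)]=\int_0^\infty\Prob_\lambda(u(A)>v)\,\dd v$. As $A$ has a density, each integrand is zero or a violation probability, and hence is constant or strictly convex in $\lambda$. If the integral is finite and not constant, the strictly convex integrands have positive measure. Moreover, $\E_\lambda[u(A)]$ is at most $\sup u$ and tends to $\sup u$ at both ends of the interval, so the minimum is attained. This proves (i). Part (ii) holds because sublevel sets of convex functions are intervals, and (iii) is Jensen's inequality at each $x$. For (iv), apply concavity of the non-negative function $\Prob_\lambda(A\le x)$ at the midpoint of $\lambda$ and $\bar\lambda-\lambda$.
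\end{proof}

\begin{remark}
Taking $u(x)=x$, with finite second moments and with either $\lambda_{\bg}=0$ or $H_{\bg}$ distributed as $H$, recovers \cite[Theorems~2 and~6]{IMR}. Theorem~\ref{thm:main} remains informative when $\E[H^2]=\infty$, where the mean AoI is infinite at every rate.
\end{remark}

\section{Application to Online Optimization}\label{sec:online}

We now show that Theorem~\ref{thm:main} lets the algorithm of \cite{IMR} handle deadlines. Let $\nu$ be a finite measure on a bounded interval $[0,\bar x]$ that gives positive mass to $\{x:\Prob(H<x)>0\}$. Let $\kappa$ be a convex, continuously differentiable generation cost. On $\mathcal L=[\lambda_{\min},\lambda_{\max}]\subset(0,\bar\lambda)$ we minimize
\[
Q(\lambda):=\int\Prob_\lambda(A>x)\,\nu(\dd x)+\kappa(\lambda).
\]
A point mass $\nu$ gives a single violation probability, and Lebesgue measure gives $\E_\lambda[\min\{A,\bar x\}]$. By Theorem~\ref{thm:main}, $Q$ has a unique minimizer $\lambda_*\in\mathcal L$. By Lemma~\ref{lem:entire}, $Q'=g+\kappa'$, where
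\begin{equation}\label{eq:g}
g(\lambda):=-\frac{\partial}{\partial\lambda}\int(1-\rho)\,\Gamma_x(\lambda,\lambda_{\bg})\,\nu(\dd x).
\end{equation}
This expression is defined even at parameter values for which the queue would be unstable, so estimates can be substituted in it directly.

We use the iteration and tuning of \cite{IMR}. The $k$-th batch consists of $n^{\step{k}}$ tagged packets and produces an estimate $\hat g^{\step{k}}$ of $g$. The rate is then updated by
\begin{equation}\label{eq:sgd}
\lambda^{\step{k+1}}=\Pi_{\mathcal L}\Bigl[\lambda^{\step{k}}-\gamma^{\step{k}}\bigl\{\hat g^{\step{k}}(\lambda^{\step{k}})+\kappa'(\lambda^{\step{k}})\bigr\}\Bigr],
\end{equation}
where $\Pi_{\mathcal L}$ is the projection onto $\mathcal L$. Here $\gamma^{\step{k}}=c_1k^{-\alpha}$ and $n^{\step{k}}=\lceil c_2k^\beta\rceil$, with $c_1,c_2>0$, $\alpha\in(1/2,1]$ and $\beta>2(1-\alpha)$. The estimate depends on what is unknown.

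\begin{itemize}
\item \textit{Example 1, with $F_H$ unknown.} As noted in \cite{IMR}, the monitor can compute the service times $H_i=D_i-\max\{D_{i-1}-G_i,0\}$ from the delays $D_i$ and the inter-generation times $G_i$. We evaluate \eqref{eq:g} at the empirical distribution of the service times in the batch.

\item \textit{Example 2, with $\lambda_{\bg}$ unknown.} As in \cite{IMR}, both streams have the same known service-time distribution, and $\lambda_{\bg}+\lambda_{\max}<1/\E[H]-\epsilon$ for a known $\epsilon>0$. We keep the estimator and the recovery step of \cite[Algorithm~1]{IMR}; the latter makes each batch start from a tagged delay below a fixed level. The estimator takes values in $[0,1/\E[H]]$. By \cite[Lemma~8]{IMR}, if $\E[H^2]<\infty$, its mean squared error is $O(1/n^{\step{k}})$, uniformly in the rate in $\mathcal L$ used for the batch. We evaluate \eqref{eq:g} at this estimate.
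\end{itemize}

The following lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:mse}
In both settings, if $\E[H^2]<\infty$, then $\varepsilon^{\step{k}}:=\hat g^{\step{k}}(\lambda^{\step{k}})-g(\lambda^{\step{k}})$ satisfies $\E[(\varepsilon^{\step{k}})^2]\le C/n^{\step{k}}$ for some $C<\infty$.
\end{lemma}

\begin{proposition}\label{prop:sgd}
In both settings, if $\E[H^2]<\infty$, then the iterates \eqref{eq:sgd} converge to $\lambda_*$ almost surely.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:mse} and $\alpha+\beta/2>1$ give $\sum_k\gamma^{\step{k}}\E|\varepsilon^{\step{k}}|<\infty$. Hence $\gamma^{\step{k}}|\varepsilon^{\step{k}}|$ is summable a.s., and so is its square. Put $d_k:=(\lambda^{\step{k}}-\lambda_*)^2$. Since the projection is non-expansive and $Q$ is convex,
\[
d_{k+1}\le d_k-2\gamma^{\step{k}}\{Q(\lambda^{\step{k}})-Q(\lambda_*)\}
+2\lambda_{\max}\gamma^{\step{k}}|\varepsilon^{\step{k}}|
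+2(\gamma^{\step{k}})^2\Bigl\{\max_{\mathcal L}|Q'|^2+(\varepsilon^{\step{k}})^2\Bigr\}.
\]
The last two terms are summable a.s. Therefore $d_k$ converges and $\sum_k\gamma^{\step{k}}\{Q(\lambda^{\step{k}})-Q(\lambda_*)\}<\infty$. As $\sum_k\gamma^{\step{k}}=\infty$, we have $Q(\lambda^{\step{k}})\to Q(\lambda_*)$ along a subsequence. The minimizer is unique and $\mathcal L$ is compact, so the limit of $d_k$ is zero.
\end{proof}

\section{Limits of the Convexity Property}\label{sec:limits}

Theorem~\ref{thm:lcfs} restricts the load, and Theorem~\ref{thm:main} restricts the background traffic. Neither restriction can simply be removed. For $S\equiv1$ and $1<x<2$, inversion of \eqref{eq:w} gives
\begin{equation}\label{eq:det}
w_S(\lambda,x)=1-(x-1)\lambda e^{-\lambda}.
\end{equation}
This function increases for $\lambda>1$, so the range of monotonicity in Theorem~\ref{thm:lcfs} is optimal. It is strictly concave for $\lambda>2$.

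The failure can be much more severe. We say that a function \emph{oscillates $m$ times} if there are points $\lambda_0<\cdots<\lambda_{2m}$ along which its $2m$ successive increments are non-zero and alternate in sign. For $m\ge2$, such a function is not quasi-convex. The next result is proved in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] There is a bounded service-time distribution for which the mean AoI of the preemptive LCFS M/GI/1 queue oscillates $m$ times on $(0,\infty)$.
\item[(ii)] There are a bounded tagged service-time distribution, a threshold $x$, and a periodic background stream with uniformly random phase and load $1/2$, such that for Poisson tagged packets in the FCFS queue, $\Prob_\lambda(A>x)$ oscillates $m$ times on the stability interval.
\end{enumerate}
\end{proposition}

By part (i), uniqueness of the stationary point, as required in \cite[Assumption~1(iii)]{IMR}, is not automatic in Example~3. By part (ii), stationarity and ergodicity of the background traffic do not suffice for Theorem~\ref{thm:main}.

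\section{Discussion and concluding remarks}\label{sec:conclusion}

In a single FCFS queue with Poisson input, the convexity of the mean AoI is inherited from convexity at every threshold. The decomposition \eqref{eq:decomp} also makes the tradeoff behind the optimal rate exact. The violation probability is the sum of a convex non-decreasing part, which reflects congestion, and a convex non-increasing part, which reflects a shortage of updates. As a result, a locally optimal rate is globally optimal for every non-decreasing penalty with finite expectation.

Some questions remain. By Theorem~\ref{thm:lcfs} and \eqref{eq:det}, the largest load up to which the LCFS violation probabilities are convex for all service-time distributions lies between one and two; we have not determined it. It would also be useful to know which non-Poisson backgrounds preserve Theorem~\ref{thm:main}, and whether it extends to queues in series.

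\appendices

\section{Proof of Theorem \ref{thm:lcfs}}\label{app:lcfs}

The convexity proofs in \cite{IMR} rest on the inequalities $\E[S^ie^{-S}]\le\E[e^{-S}]$, $i=1,2$, valid when $\E[S]\le1$. To treat each threshold separately, we need an inequality between functions under the same hypothesis. For $y\ge0$ define
\begin{align*}
a_0(y)&:=1-\E[\min\{S,y\}], & a_1(y)&:=\E[(1-S)\ind\{S\le y\}],\\
a_2(y)&:=\E[S(S-2)\ind\{S\le y\}], & b(y)&:=\int_0^ya_1(v)\,\dd v.
\end{align*}

\begin{lemma}\label{lem:conv}
If $S\ge0$ and $\E[S]\le1$, then $a_1\ge0$ and $a_0*a_2\le2\,a_1*b$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
The function $a_1$ is non-negative on $[0,1]$. On $[1,\infty)$ it is non-increasing with limit $1-\E[S]\ge0$. Hence $a_1\ge0$, and $b$ is non-negative and non-decreasing. Also $a_0\ge1-\E[S]\ge0$. The definitions and Fubini's theorem give
\begin{align}
a_0(y)&=a_1(y)+(1-y)\bar F_S(y),\label{eq:id1}\\
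b(y)&=y\,a_1(y)+\E[S(S-1)\ind\{S\le y\}],\label{eq:id2}\\
b(y)-a_2(y)&=(y-1)\,a_1(y)+F_S(y).\label{eq:id3}
\end{align}

We first bound $a_2$. From \eqref{eq:id1} and $a_0\ge0$ we get $a_1(y)\ge(y-1)\bar F_S(y)$. For $y\ge2$, \eqref{eq:id3} then gives
\[
b(y)-a_2(y)\ge(y-1)^2\bar F_S(y)+F_S(y)\ge1.
\]
For $y\le2$ we have $a_2(y)\le0$. Thus $a_2\le(b-1)^+$ everywhere, where $v^+:=\max\{v,0\}$. The claimed inequality is clear for $y\le2$, because its left-hand side is then non-positive.

Let $y>2$. By \eqref{eq:id1}, $0\le a_0(v)\le a_1(v)+(1-v)^+$. Since $b$ is non-decreasing and $(1-v)^+$ has integral $1/2$,
\begin{equation}\label{eq:half}
(a_0*a_2)(y)\le\bigl(a_0*(b-1)^+\bigr)(y)\le(a_1*b)(y)+\tfrac12\bigl(b(y)-1\bigr)^+.
\end{equation}
Put $B:=b(y/2)$. On the one hand,
\[
(a_1*b)(y)\ge\int_0^{y/2}a_1(v)\,b(y-v)\,\dd v\ge B^2.
\]
On the other hand, \eqref{eq:id2} and $S(S-1)\ge-1/4$ give $(y/2)\,a_1(y/2)\le B+1/4$. As $a_1$ is non-increasing on $[y/2,y]$,
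\[
b(y)\le B+(y/2)\,a_1(y/2)\le2B+\tfrac14.
\]
Consequently,
\[
\tfrac12\bigl(b(y)-1\bigr)^+\le\bigl(B-\tfrac38\bigr)^+\le B^2\le(a_1*b)(y),
\]
where the middle inequality holds because $B^2-B+\frac38=(B-\frac12)^2+\frac18$. Combining this with \eqref{eq:half} proves the lemma.
\end{proof}

We turn to the theorem. Since $w_S(\lambda,x)=w_{cS}(\lambda/c,cx)$ for all $c>0$, it suffices to show that $\partial_\lambda w_S\le0$ and $\partial_\lambda^2w_S\ge0$ at $\lambda=1$, whenever $\E[S]\le1$.

By \eqref{eq:W}, $0\le\partial_\lambda^iW_S(\lambda,x)\le x^ie^{\lambda x}$ for $\lambda>0$. Hence $|\partial_\lambda^iw_S(\lambda,x)|\le(2x)^i$, and these derivatives are continuous in $x$. We may therefore differentiate the transform in \eqref{eq:w} under the integral sign. Write $\Delta:=s+\lambda f_S^*(s+\lambda)$, and let a hat denote the Laplace transform at $\sigma:=s+1$. At $\lambda=1$,
\begin{align*}
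\Delta&=\sigma-1+f_S^*(\sigma)=\sigma^2\hat a_0,\\
\partial_\lambda\Delta&=\E[(1-S)e^{-\sigma S}]=\sigma\hat a_1,\\
\partial_\lambda^2\Delta&=\E[S(S-2)e^{-\sigma S}]=\sigma\hat a_2.
\end{align*}
Let $U$ be the non-negative measure consisting of a unit atom at zero and the density $\sum_{n\ge1}\bar F_S^{*n}$. Its transform is
\[
\hat U=\sum_{n=0}^\infty\left(\frac{1-f_S^*(\sigma)}{\sigma}\right)^n=\frac{\sigma}{\Delta}.
\]
Using $\hat b=\hat a_1/\sigma$, we obtain
\[
\partial_\lambda\frac1\Delta=-\frac{\partial_\lambda\Delta}{\Delta^2}=-\hat U^2\,\hat b,
\qquad
\partial_\lambda^2\frac1\Delta=\frac{2(\partial_\lambda\Delta)^2-\Delta\,\partial_\lambda^2\Delta}{\Delta^3}
=\hat U^3\bigl(2\hat a_1\hat b-\hat a_0\hat a_2\bigr).
\]
These identities hold for all $\sigma>1$. By uniqueness of Laplace transforms, for almost every $x$,
\[
\partial_\lambda w_S(1,x)=-e^{-x}\,(U^{*2}*b)(x),\qquad
\partial_\lambda^2w_S(1,x)=e^{-x}\,\bigl(U^{*3}*(2a_1*b-a_0*a_2)\bigr)(x).
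\]
By Lemma~\ref{lem:conv}, the first expression is non-positive and the second is non-negative. Continuity in $x$ extends both inequalities to all $x\ge0$. \qed

\section{Proofs of Lemmas \ref{lem:entire} and \ref{lem:mse}}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:entire}]
By the Pollaczek--Khinchine formula, the workload at time $0$ has distribution $(1-\rho)\pi$. Here $\pi$ consists of a unit atom at zero and the density $\sum_{n\ge1}(\lambda\bar F_H+\lambda_{\bg}\bar F_{H_{\bg}})^{*n}$.

Condition on this workload being $v$, and on there being $i$ tagged and $l$ background arrivals in $(0,x]$. The arrival times are then independent and uniform. So the conditional probability $p_{i,l}(v)\in[0,1]$ of the event in \eqref{eq:first} does not depend on the rates, and it vanishes for $v>x$. The stated identity therefore holds with
\[
\Gamma_x(\lambda,\lambda_{\bg}):=e^{-(\lambda+\lambda_{\bg})x}\sum_{i,l\ge0}\frac{(\lambda x)^i(\lambda_{\bg}x)^l}{i!\,l!}\int_{[0,x]}p_{i,l}(v)\,\pi(\dd v).
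\]
For complex rates, put $L:=|\lambda|+|\lambda_{\bg}|$. The $n$-th term of $\pi$ is a polynomial in the rates, and its total variation on $[0,x]$ is at most $(Lx)^n/n!$. Hence the series converges locally uniformly on $\mathbb C^2$, and $|\Gamma_x|\le e^{3Lx}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mse}]
In Example~2, Lemma~\ref{lem:entire} shows that \eqref{eq:g} is an entire function of $(\lambda,\lambda_{\bg})$. It is therefore Lipschitz on $\mathcal L\times[0,1/\E[H]]$, and the claim follows from the quoted bound on the estimator of $\lambda_{\bg}$.

In Example~1, integration by parts in \eqref{eq:dedicated} gives
\begin{equation}\label{eq:Gamma1}
\Gamma_x(\lambda,0)=\int_0^x\Bigl\{\lambda e^{-\lambda y}W_H(\lambda,y)+(1-e^{-\lambda y})\sum_{n\ge1}\lambda^n\bar F_H^{*n}(y)\Bigr\}F_H(x-y)\,\dd y.
\end{equation}
Both sides are entire, so this holds for all complex $\lambda$. Replace $F_H$ by a distribution function $\tilde F$ with mean $\tilde h$, and put $\delta:=\sup_y|\tilde F(y)-F_H(y)|$. Exchanging one factor at a time shows that $\bar F_H^{*n}(y)$ changes by at most $n\delta y^{n-1}/(n-1)!$.

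It follows that, uniformly in $\tilde F$, in $x\le\bar x$ and in complex $|\lambda|\le\lambda_{\max}+1$, the expression \eqref{eq:Gamma1} stays bounded and changes by $O(\delta)$. Thus $(1-\rho)\Gamma_x$ changes by $O(\delta+|\tilde h-\E[H]|)$. By Cauchy's estimate, the same is true of $g$, uniformly on $\mathcal L$.

For the empirical distribution of $n$ i.i.d.\ service times, $\E[(\tilde h-\E[H])^2]\le\E[H^2]/n$. Moreover, $\E[\delta^2]\le1/n$ by the Dvoretzky--Kiefer--Wolfowitz inequality $\Prob(\delta>t)\le2e^{-2nt^2}$ \cite{Massart}. This proves the claim.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

(i) Let $S$ take the value $t_i:=(3m)^{-2i}$ with probability $ct_i$ for $i=1,\ldots,m$, where $c$ is a normalizing constant. Then
\[
\lambda f_S^*(\lambda)=c\sum_{i=1}^m\lambda t_i\,e^{-\lambda t_i}.
\]
Set $\lambda_l:=(3m)^{l+1}$ for $l=0,\ldots,2m$. If $l$ is odd, one of the numbers $\lambda_lt_i$ equals one, so $\lambda_lf_S^*(\lambda_l)\ge c/e$. If $l$ is even, each of them is at least $3m$ or at most $1/(3m)$. Since $ye^{-y}\le\min\{y,1/y\}$, we then have $\lambda_lf_S^*(\lambda_l)\le c/3<c/e$. Hence $\lambda f_S^*(\lambda)$ oscillates $m$ times, and so does its reciprocal, which is the mean AoI.

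(ii) We construct FCFS queues whose violation probability, after scaling, approaches $\lambda f_S^*(\lambda)$. Fix $\eta\in(0,1)$, set $x:=1/\eta$, and let $\ell$ be a large integer. The background has cycles of length $2\ell$, with a uniformly random phase independent of the tagged stream. In the first half of a cycle, $\ell^2$ packets of size $1/\ell$ arrive at spacing $1/\ell$. In the second half, none arrive. A tagged service time is distributed as $x-S$ with probability $\eta/\ell$, and equals $\ell^{-2}$ otherwise. Thus $\E[H]=O(1/\ell)$, and any fixed $\lambda$ is stable for large $\ell$.

We first let $\ell\to\infty$ with $\lambda$ and $\eta$ fixed. Replace the background by a fluid that arrives at rate one in the first half of each cycle. This changes the input in any interval by at most $1/\ell$, and hence also the workload
\[
V(t)=\sup_{v\ge0}\{\text{work arriving in }(t-v,t]\,-\,v\}.
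\]
So the replacement does not affect limits in distribution.

Any interval of length $v$ that ends at the start of a cycle contains at most $v/2$ background fluid. The workload at the start of a cycle is therefore at most that of the tagged stream alone at a server of speed $1/2$. The latter is positive with probability $2\lambda\E[H]\to0$. We may thus assume that the cycle containing time $0$ starts empty.

In the first half of that cycle, the workload equals the tagged work generated since the cycle began. In the second half, the total time with positive workload is at most the tagged work of the cycle, whose mean is bounded in $\ell$. Time $0$ is uniformly placed in its cycle, so $V(0)$ converges in distribution to the following variable $Z$. With probability $1/2$ it is zero. Otherwise it is the sum of a Poisson$(\lambda\eta\xi)$ number of independent copies of $x-S$, where $\xi$ is uniform on $(0,1)$.

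Let $T$ be the first tagged generation time after $0$. It is exponential with rate $\lambda$ and independent of $V(0)$. With probability tending to one, $[0,T]$ lies within one half-cycle, this packet finds the workload $V(0)$, and its service time is $\ell^{-2}$. Since $T+Z$ has a density, \eqref{eq:first} yields
\[
\lim_{\ell\to\infty}\Prob_\lambda(A>x)=\Prob(T+Z>x).
\]

Now let $\eta\to0$. The variable $Z$ has exactly one summand with probability $\lambda\eta/4+O(\eta^2)$, and more than one with probability $O(\eta^2)$. With no summand, the event $\{T+Z>x\}$ has probability $e^{-\lambda/\eta}=o(\eta)$. With one summand, it has probability $\Prob(T>S)=f_S^*(\lambda)$. Hence
\[
\lim_{\eta\to0}\,\lim_{\ell\to\infty}\frac{4}{\eta}\,\Prob_\lambda(A>x)=\lambda f_S^*(\lambda).
\]
Choose first $\eta$ small and then $\ell$ large. The finitely many strict inequalities at $\lambda_0,\ldots,\lambda_{2m}$ found in part (i) then carry over to $\Prob_\lambda(A>x)$. \qed

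\end{document}
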